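# The Limits of Granger Causality in Extremes under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granger causality in extremes, introduced by Bodik and Pasche, can be detected despite a hidden confounder whose tail is not too heavy. We determine how far any method can extend this robustness in autoregressions that are linear up to an unknown bounded function. Let $\alpha_x,\alpha_y,\alpha_z$ be the tail indices of the noise in the cause, the effect and the hidden series. The causal effect is identifiable if and only if $\alpha_x<\alpha_y+2\alpha_z+2$. From this threshold on, we construct a causal Markov model whose observations are exactly i.i.d. Below it, the smallest effect detectable from $n$ observations is $n^{-\kappa/\alpha_x}$ up to a logarithmic factor, where $\kappa=\min\{1,(\alpha_y+2\alpha_z+2-\alpha_x)/(\alpha_z+1)\}$. The causal tail coefficient can report a false link as soon as $\kappa<1$, whereas the estimator proposed here attains the optimal exponent throughout the identifiable range. The results hold for any number of observed series, each of which raises the threshold.

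## 1 Introduction

Bodik and Pasche (2024) say that $\mathbf X$ causes $\mathbf Y$ in extremes if, given the past of the other series, an extreme $X_t$ forces an extreme $Y_{t+1}$. One attraction of this notion is that it can be assessed when a common cause $\mathbf Z$ is not recorded. Their Theorem 1 allows $\mathbf Z$ to be ignored if a non-vanishing share of the extremes of $\mathbf X$ comes from its own noise. This raises two questions:

- How heavy can the hidden series be before every method fails?
- Until then, how weak an effect can be detected from $n$ observations?

We answer both for first-order autoregressions with one hidden series, polynomial noise densities and an arbitrary bounded nonlinearity. The nonlinearity leaves the dynamics free in the body of the distribution, so that only the extremes carry causal information. For two observed series, the answer has three regimes.

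| Tail index of the noise of $\mathbf X$ | Smallest detectable effect, up to logarithms | Causal tail coefficient in the example of Proposition 1 |
|---|---|---|
| $\alpha_x\le\alpha_y+\alpha_z+1$ | $n^{-1/\alpha_x}$ | correct |
| $\alpha_y+\alpha_z+1<\alpha_x<\alpha_y+2\alpha_z+2$ | $n^{-\frac{\alpha_y+2\alpha_z+2-\alpha_x}{\alpha_x(\alpha_z+1)}}$ | false link |
| $\alpha_x\ge\alpha_y+2\alpha_z+2$ | not identifiable | false link |

For instance, let $\mathbf Y$ and $\mathbf Z$ have Cauchy noise. The usual requirement that the confounder be no heavier than the cause is then $\alpha_x\le1$. The two thresholds are $3$ and $5$, and for $\alpha_x=4$ the optimal rate is $n^{-1/8}$.

The main contribution is the lower bound, given by Theorems 1 and 2. It holds even if all noise laws are known. Theorem 3 shows that its exponent cannot be improved.

### 1.1 Existing literature and notation

The causal tail coefficient is due to Gnecco et al. (2021), who showed that it tolerates hidden variables when all tails are comparable. Bodik et al. (2024) adapted it to time series, and Pasche et al. (2023) adjusted it for observed confounders. For i.i.d. data, Leimenstoll and Schienle (2026) show that a confounder lighter than both noises is harmless, while a heavier one can mislead the coefficient.

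The closest positive result is that of Bodik and Thams (2026), also for i.i.d. data. They select extremes of the cause during which a proxy of the confounder stays moderate. If the proxy has two-sided noise of index $\alpha_w$, their Example 1 gives the sufficient condition $\alpha_x<\alpha_z+\alpha_w$. In our setting $Y_t$ acts as the proxy, and this condition lies strictly inside the first regime. In the second regime, most extremes selected in this way come from the confounder.

On the negative side, Bodik and Pasche adapt the theorem of Shah and Peters (2020) to show that no useful test exists for an unrestricted null hypothesis. That result gives neither a tail threshold nor a rate. At the other end, Geiger et al. (2015) prove generic identifiability of exactly linear non-Gaussian autoregressions with hidden components. Our results determine when such identifiability survives a bounded departure from linearity.

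Three ideas are borrowed. The addition of density exponents under conditioning underlies the credence of O'Hagan (1990) and the exponent $2\alpha+1$ for conditional moments of stable laws (Cioczek-Georges and Taqqu, 1995). Our examples use the conditional quantile transform of Rosenblatt (1952), a known source of non-identifiability in nonlinear models (Hyvärinen and Pajunen, 1999). The new step is to bound its distance from a linear map. Finally, our estimator conditions on a calm past, as do those of Bodik and Pasche.

Section 2 introduces the model, Section 3 gives the lower bounds, and Section 4 gives the estimator. Section 5 treats the full graph. The proofs are in the Supplement.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for its operator norm, and $\langle x\rangle=1+|x|$. The unit vectors are $e_j$, the vector of ones is $\mathbf 1$, and $\mathrm{past}(t)=(t,t-1,\dots)$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on the tail indices and on the numbers $d,R,K$ introduced below.

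## 2 Causality in extremes with a hidden series

### 2.1 The model

We observe $V_t=(V^1_t,\dots,V^d_t)$, where $d\ge2$, $X_t=V^1_t$ and $Y_t=V^2_t$. The real series $Z_t$ is hidden. The process $W_t=(V_t,Z_t)$ is stationary and satisfies

$$
W_t=AW_{t-1}+g(W_{\mathrm{past}(t-1)})+\begin{pmatrix}\varepsilon_t\\ \zeta_t\end{pmatrix},\qquad A=\begin{pmatrix}M&b\\ \ell^\top&\rho\end{pmatrix}, \tag{1}
$$

with $g$ measurable. We write $\xi_t=\varepsilon_t^1$ for the noise of $\mathbf X$.

**Assumptions.** Fix $R\ge3$, $K>0$ and positive indices $\alpha_1,\dots,\alpha_d,\alpha_z$. Put $a_j=\alpha_j+1$.

- **(C1)** The vector $(\varepsilon_t,\zeta_t)$ is independent of $W_{\mathrm{past}(t-1)}$. Its coordinates are independent, with densities satisfying $R^{-1}\langle s\rangle^{-a_j}\le f_j(s)\le R\langle s\rangle^{-a_j}$ for $j=1,\dots,d,z$.
- **(C2)** $\|A^k\|\le R(1-1/R)^k$ for all $k\ge0$, and $|g|\le K$.
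- **(C3)** $b_1=1$, and $|b_j|\ge1/R$ for all $j$.

Let $\mathcal P$ be the class of these models. Assumption (C1) covers Student and symmetric non-Gaussian stable noise. Assumption (C3) says that $\mathbf Z$ drives every observed series, and $b_1=1$ fixes its scale. We use the subscripts $x,y$ interchangeably with $1,2$.

**Definition 1** (Bodik and Pasche, 2024). Let $F$ be a distribution function with $F<1$ everywhere. For a $\sigma$-field $\mathcal C$, the causal tail coefficient is

$$
\Gamma(\mathcal C)=\lim_{v\to\infty}\mathbb E[F(Y_{t+1})\mid X_t>v,\mathcal C].
$$

We write $\mathbf X\overset{\rm ext}{\to}\mathbf Y$ if $\Gamma(\mathcal C)=1$ almost surely when $\mathcal C$ is generated by all series other than $\mathbf X$, including $\mathbf Z$, up to time $t$.

Put $\beta=M_{21}$. Then $Y_{t+1}$ is the sum of $\beta X_t$, a $\mathcal C$-measurable term, a bounded term and independent noise. Hence

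$$
\mathbf X\overset{\rm ext}{\to}\mathbf Y\iff\beta>0 .
$$

### 2.2 The critical exponent

Let $a_*=a_2+\dots+a_d$, and define

$$
\kappa=\min\Big\{1,\ \frac{(2a_z+a_*-a_x)_+}{a_z}\Big\}. \tag{2}
$$

Thus $\kappa=1$ when $a_x\le a_z+a_*$, and $\kappa=0$ when $a_x\ge2a_z+a_*$. For $d=2$, these are the thresholds in the table.

The following heuristic explains (2) and is not used in the proofs. Suppose that $X_t\approx v$ while the other observed series are moderate. One explanation is a shock in $\xi_t$, which has density $v^{-a_x}$. Another is a hidden shock cancelled in every other observed series, which has density $v^{-a_z-a_*}$.

The second explanation leaves $Z_t\approx\rho v$, and this shows up in $V_{t+1}$. Removing that trace takes another hidden shock and costs a factor $\langle\rho v\rangle^{-a_z}$. When $0<\kappa<1$, genuine shocks therefore stand out only if $|\rho|\gg v^{-\kappa}$. Confusing the two explanations changes the apparent value of $\beta$ by $\rho b_2$, and the largest genuine shocks in the sample have size $v\approx n^{1/\alpha_x}$.

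## 3 Limits of robustness to hidden confounders

### 3.1 The causal tail coefficient

Let $\mathcal O_t=\sigma(V_s^j:j\ge2,\ s\le t)$. For $d=2$, the quantity $\Gamma(\mathcal O_t)$ is the coefficient $\Gamma_{\mathbf X\to\mathbf Y\mid\emptyset}$ of Bodik and Pasche.

**Proposition 1.** *Assume (C1), and let $Z_t=\rho Z_{t-1}+\zeta_t$ and $V_t=Z_{t-1}\mathbf 1+\varepsilon_t$ with $0<\rho<1$, so that $\beta=0$. Then*

$$
\Gamma(\mathcal O_t)=1\ \text{a.s.}\iff\frac{P(X_t>v\mid\mathcal O_t)}{P(\xi_t>v)}\to\infty\ \text{a.s.}\iff\kappa<1 .
$$

The proof is in Supplement S.2. For $d=2$, boundedness of this ratio is the tail hypothesis in Theorem 1 of Bodik and Pasche. In this example that hypothesis is therefore necessary, and the coefficient cannot be used beyond the first regime.

### 3.2 Lower bounds for every method

Fix densities satisfying (C1), and let $P_0\in\mathcal P$ be the model

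$$
V_t=Z_{t-1}\mathbf 1+\varepsilon_t,\qquad Z_t=\zeta_t .
$$

Under $P_0$ the observations are i.i.d., and $\mathbf X$ has no effect on any series.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. For each $n\ge1$, the class $\mathcal P$ contains an ergodic 1-Markov model $P_1$, with the same noise densities as $P_0$ and with*

$$
\beta=c\,n^{-\kappa/\alpha_x},
$$

*such that the laws of $(V_1,\dots,V_n)$ under $P_0$ and $P_1$ are within $\delta$ in total variation. The two error probabilities of any test of $P_0$ against $P_1$ therefore sum to at least $1-\delta$.*

*If $\kappa=0$, then $P_1$ can be chosen independently of $n$ so that the whole observed process has the same law under $P_0$ and $P_1$.*

The proof is in Supplement S.3. The bound $K$ on the nonlinearity may be arbitrarily small. Both models have the structural form used by Bodik and Pasche. Both also satisfy their Assumption A1, since the structural function of $\mathbf Y$ is constant in $x$ under $P_0$ and tends to infinity with $x$ under $P_1$.

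When $\kappa=0$, the failure extends to every linear model and to effects of every size.

**Theorem 2.** *Let $\kappa=0$, and take any model in $\mathcal P$ with $g=0$. For every $\beta'\in\mathbb R$, there is a model of the form (1) with causal coefficient $\beta'$, the same noise densities and the same law of $(V_t)_{t\in\mathbb Z}$. Its matrix is similar to $A$, and it satisfies (C1)–(C3) with possibly larger $R$ and $K$.*

The proof is in Supplement S.4.

## 4 Estimation and causal discovery

Assume that $\kappa>0$. Proposition 1 shows that averaging over large values of $X_t$ can fail. We instead count, in every direction, the pairs of consecutive observations that follow a calm spell and fall in a tube of fixed width.

Let $\varphi(w)=\prod_{j=1}^d\langle w_j\rangle^{-a_j}$. Let $\Theta$ be the compact set of all $\theta=(M,b,\rho)$ with $\|M\|\le R$, $|\rho|\le R$, $b_1=1$ and $1/R\le|b_j|\le R$. For $w_1,w_2\in\mathbb R^d$, put

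$$
q_\theta(w_1,w_2)=\iint\langle z\rangle^{-a_z}\langle u\rangle^{-a_z}\,\varphi(w_1-bz)\,\varphi(w_2-Mw_1-\rho bz-bu)\,du\,dz. \tag{3}
$$

Up to constant factors, this is the density of the two observations after a calm spell (Lemma S.1).

**Definition 2.** Let $L=1+\lceil2a_z\rceil$ and $v=\lfloor(n/(B\log n))^{1/\alpha_x}\rfloor$, where $B\ge1$ is a constant. Let $\mathcal R$ be the set of $r\in v^{-1}\mathbb Z^{2d}$ with $1\le|r|\le3R^2$.

Cut the sample into consecutive blocks of length $L+2$. For $r\in\mathcal R$, let $N(r)$ count the blocks whose first $L$ observations have norm at most $1$ and whose last two form a point of

$$
T(r)=\{w\in\mathbb R^{2d}:|w-sr|\le1\text{ for some }s\in[v,2v]\}.
$$

The estimator $\hat\theta=(\hat M,\hat b,\hat\rho)$ is a measurable minimiser over $\Theta$ of the continuous function

$$
\theta\mapsto\max_{r\in\mathcal R}\left|\log\frac{N(r)+\log n}{nv\,q_\theta(vr)+\log n}\right|. \tag{4}
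$$

**Theorem 3.** *Let $\kappa>0$ and $\eta_n=(\log n/n)^{\kappa/\alpha_x}$. There are constants $B$ and $C$ such that*

$$
\sup_{P\in\mathcal P}P\big(|\hat Me_1-Me_1|>C\eta_n\big)\to0 .
$$

*On the subclass where $|\rho|\ge\rho_0$, for any fixed $\rho_0>0$, the same holds with $(\log n/n)^{1/\alpha_x}$ in place of $\eta_n$.*

The proof is in Supplement S.5.

For causal discovery, report $\mathbf X\overset{\rm ext}{\to}\mathbf Y$ when $\hat M_{21}>C\eta_n$. The probability of a false report tends to zero uniformly over $\beta\le0$, and the power tends to one uniformly over $\beta>2C\eta_n$. By Theorem 1, no test achieves this over $\beta\ge cn^{-\kappa/\alpha_x}$. Hence $\kappa/\alpha_x$ is the exact minimax exponent for both testing and estimation.

The second part of Theorem 3 shows that the slower rate in the middle regime comes from weakly persistent confounders. For a fixed $\rho\ne0$, the exponent $1/\alpha_x$ is attained all the way to the threshold at which Theorem 2 applies.

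## 5 Multivariate extension: the full causal graph

The summary graph has an edge $j\to i$, for $i\neq j$, when $M_{ij}>0$. Let $\kappa_j$ be the exponent (2) with series $j$ in the role of $\mathbf X$. After rescaling $\mathbf Z$ by $b_j$ and enlarging $R$ and $K$, Theorems 2 and 3 apply to column $j$ of $M$. Moreover, $\kappa_j<1$ requires $a_j>a_z+\sum_{i\ne j}a_i$, which can hold for at most one $j$. This proves the following.

**Corollary 1.** *If $\kappa_j>0$, the edges leaving series $j$ can be estimated consistently. If $\kappa_j=0$, they are not identifiable among the models (1) with bounded $g$. Every observed series has $\kappa_j=1$, except possibly the one with the lightest noise.*

In particular, if the observed noises share one tail index, the graph can be recovered however heavy the hidden series is.

## 6 Conclusion

Robustness to a hidden series has two thresholds. At the first, the causal tail coefficient can fail and the minimax rate begins to deteriorate. At the second, the observed law no longer determines the effect. An additional observed series of index $\alpha_j$ raises both by $\alpha_j+1$.

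Several questions remain. Our bounds differ by the factor $(\log n)^{\kappa/\alpha_x}$. The estimator uses the tail indices and the constants of the class, and we have not studied it numerically. The proofs also do not cover several hidden series, one-sided noise or random coefficients.

---

# Supplement: Proofs

## S.1 Auxiliary results

Put $a_V=a_x+a_*>2$, $\mathcal F_t=\sigma(W_{\mathrm{past}(t)})$ and $\mathcal V_t=\sigma(V_{\mathrm{past}(t)})$. We use three elementary inequalities:

$$
\langle x+y\rangle\le\langle x\rangle\langle y\rangle, \tag{S.1}
$$

$$
\langle z\rangle^{-a}\langle u-z\rangle^{-a'}\lesssim\langle u\rangle^{-a'}\langle z\rangle^{-a}+\langle u\rangle^{-a}\langle u-z\rangle^{-a'}\qquad(a,a'>0), \tag{S.2}
$$

$$
\int\langle z\rangle^{-a}\langle u-cz\rangle^{-a_z}\,dz\lesssim\langle u\rangle^{-a_z}\qquad(a\ge a_z,\ |c|\le R). \tag{S.3}
$$

Inequality (S.2) holds because $|z|$ or $|u-z|$ is at least $|u|/2$. For (S.3), we may assume $|u|\ge1$ and $c\ne0$. The region $|cz|\le|u|/2$ contributes $O(\langle u\rangle^{-a_z})$. Elsewhere the first factor is at most $(2|c|/|u|)^a$, and the second has integral $O(1/|c|)$. This suffices since $a\ge a_z>1$.

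By (C1), (S.1) and $|g|\le K$, the conditional density of $W_{t+1}$ at $(w,z')$ given $\mathcal F_t$ is comparable to

$$
\varphi(w-MV_t-bZ_t)\,\langle z'-\ell^\top V_t-\rho Z_t\rangle^{-a_z}. \tag{S.4}
$$

**Lemma S.1** (Calm spells). *Let $E=\{|V_1|\le1,\dots,|V_L|\le1\}$. For every Borel set $T\subset\mathbb R^{2d}$,*

$$
P\big(E,\ (V_{L+1},V_{L+2})\in T\mid\mathcal F_0\big)\lesssim\int_Tq_\theta .
$$

*On $\{|W_0|\le\tau\}$ the reverse inequality holds, with a constant that also depends on $\tau$.*

*Proof.* Let $p_i$ be the sub-probability density of $Z_i$ on $\{|V_1|,\dots,|V_i|\le1\}$, given $\mathcal F_0$. Then $p_1\le R$, and (S.4) and (C3) give

$$
p_{i+1}(z')\asymp\int\langle z'-\rho z\rangle^{-a_z}\langle z\rangle^{-a_V}p_i(z)\,dz. \tag{S.5}
$$

Suppose that $p_i(z)\lesssim\langle z\rangle^{-\nu}$, and put $\nu'=\min\{a_z,\nu+(a_V-1)/2\}$. By (S.1), the first factor in (S.5) is $O(\langle z'\rangle^{-\nu'}\langle z\rangle^{\nu'})$. Since $\langle z\rangle^{\nu'-\nu-a_V}$ is integrable, $p_{i+1}(z')\lesssim\langle z'\rangle^{-\nu'}$. Starting from $\nu=0$, we obtain $p_L(z)\lesssim\langle z\rangle^{-a_z}$.

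If $|W_0|\le\tau$, then $p_1(z)\gtrsim\langle z\rangle^{-a_z}$. Restricting (S.5) to $|z|\le1$ carries this bound to $p_L$. In both cases, two further applications of (S.4), with $Z_L=z$ and $Z_{L+1}=\rho z+u$, give (3). ∎

The next lemma is where the exponent $\kappa$ enters the lower bounds.

**Lemma S.2** (The noise given the observations). *Let $1\le v<\infty$. If $\kappa=0$, also allow $v=\infty$, with $v^0=1$. Let $U$ have a density $\pi$ that is a mixture of translates of $f_z$. Let $\varepsilon$ be independent of $U$ and distributed as in (C1), except that $\xi=\varepsilon^1$ is conditioned on $|\xi|\le v$. Put $V=bU+\varepsilon$. Then, for every value of $V$,*

$$
\mathbb E\big[|\xi|^{a_z}\mid V\big]\lesssim v^{\kappa a_z}.
$$

*Proof.* The case $\kappa=1$ is trivial, so let $\kappa<1$. Put $u_j=V^j-b_jV^1$. The conditional density of $\xi$ on $[-v,v]$ is proportional to

$$
p(s)=f_1(s)\,\pi(V^1-s)\prod_{j\ge2}f_j(u_j+b_js).
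$$

By (S.1),

$$
\langle s\rangle^{-a_z}\pi(x)\lesssim\pi(x-s)\lesssim\langle s\rangle^{a_z}\pi(x),
$$

because this holds for each translate of $f_z$. Let $p_0=\pi(V^1)\prod_{j\ge2}\langle u_j\rangle^{-a_j}$. Then $p(s)\gtrsim p_0$ for $|s|\le1$, so the normalising constant is at least a multiple of $p_0$.

For the upper bound, apply (S.1) to the factors $j\ge3$ and (S.2) to the factor $j=2$. This gives

$$
p(s)\lesssim p_0\,\langle s\rangle^{a_z+a_*-a_x}\big\{\langle s\rangle^{-a_2}+\langle u_2+b_2s\rangle^{-a_2}\big\}.
$$

The expression in braces has bounded integral. Hence

$$
\mathbb E\big[|\xi|^{a_z}\mid V\big]\lesssim\sup_{|s|\le v}\langle s\rangle^{2a_z+a_*-a_x}\lesssim v^{\kappa a_z}.\qquad∎
$$

**Lemma S.3** (Bounded quantile shift). *Let $\zeta$ have density $f_z$ and distribution function $H$. Let $D$ be independent of $\zeta$, with $\mathbb E|D|^{a_z}\le m^{a_z}$ for some $m>0$. If $G$ is the distribution function of $\zeta+D$, then*

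$$
\sup_u|H^{-1}(G(u))-u|\lesssim m+m^{a_z}.
$$

*Proof.* We have

$$
|H(u-s)-H(u)|\lesssim\langle u\rangle^{-a_z}(|s|+|s|^{a_z}).
$$

For $|s|\le\langle u\rangle/2$ this follows from the bound on $f_z$. Otherwise, the left side is at most $1\le(2|s|/\langle u\rangle)^{a_z}$. Since $a_z>1$, taking expectations gives

$$
|G(u)-H(u)|\lesssim(m+m^{a_z})\langle u\rangle^{-a_z}.
$$

On the other hand, $|H(u\pm k)-H(u)|\gtrsim k\langle u\rangle^{-a_z}$ whenever $0<k\le|u|$. Take $k$ to be a large constant multiple of $m+m^{a_z}$. Then $H(u-k)\le G(u)\le H(u+k)$ for $|u|\ge k$, so $H^{-1}\circ G$ moves these points by at most $k$. Being increasing, it maps $[-k,k]$ into $[-2k,2k]$. It therefore moves every point by at most $3k$. ∎

## S.2 Proof of Proposition 1

In this proof, constants may be $\mathcal O_t$-measurable, and they are almost surely positive and finite.

Let $\pi_s$ be the conditional density of $Z_s$ given $\mathcal O_s$. It is bounded by $R$. By Bayes' formula it satisfies the recursion (S.5), with $a_*>1$ in place of $a_V$. Finitely many steps of the induction in Lemma S.1 give $\pi_{t-1}(z)\lesssim\langle z\rangle^{-a_z}$. The reverse bound follows from (S.1) and one step of the recursion. Thus $Z_{t-1}$ has conditional density comparable to $\langle z\rangle^{-a_z-a_*}$ given $\mathcal O_t$.

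Now $X_t=Z_{t-1}+\xi_t$, where $\xi_t$ is independent of $(Z_{t-1},\mathcal O_t)$. For each fixed $c$, as $v\to\infty$,

$$
P(X_t>v\mid\mathcal O_t)\asymp v^{1-a_x}+v^{1-a_z-a_*},\qquad P(X_t>v,\ Z_{t-1}\le c\mid\mathcal O_t)\asymp v^{1-a_x}.
$$

The first relation shows that the ratio in the proposition diverges exactly when $a_x>a_z+a_*$, that is, when $\kappa<1$. The two relations together show that this is also exactly when $Z_{t-1}\to\infty$ in probability given $X_t>v$ and $\mathcal O_t$.

Finally, $Y_{t+1}=\rho Z_{t-1}+\zeta_t+\varepsilon^2_{t+1}$, and the last two terms are independent of $(Z_{t-1},X_t,\mathcal O_t)$. Since $\rho>0$ and $F<1$, this divergence is equivalent to $\Gamma(\mathcal O_t)=1$. ∎

## S.3 Proof of Theorem 1

**Step 1: the structural function.** Let $v$ be as in Lemma S.2, and put $\lambda=c_0v^{-\kappa}$ with $0<c_0\le1$. Call the noise *truncated* when its first coordinate is conditioned on $|\xi|\le v$.

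Take independent variables $U,\zeta$ with density $f_z$, and an independent truncated $\varepsilon$. Set

$$
V=U\mathbf 1+\varepsilon,\qquad Z=-\lambda U+\zeta,
$$

and let $\tilde\mu$ be the law of $(V,Z)$. With $X=V^1$, we have $Z+\lambda X=\zeta+\lambda\xi$. Let $G_V$ be the conditional distribution function of this variable given $V$, computed from the density in the proof of Lemma S.2. It is continuous and strictly increasing for every value of $V$. Define, on all of $\mathbb R^{d+1}$,

$$
\Phi(V,Z)=H^{-1}\big(G_V(Z+\lambda X)\big).
$$

By the probability integral transform,

$$
\text{under }\tilde\mu,\quad\Phi(V,Z)\text{ has density }f_z\text{ and is independent of }V. \tag{S.6}
$$

Lemma S.2 gives $\mathbb E[|\lambda\xi|^{a_z}\mid V]\lesssim c_0^{a_z}$, and $\zeta$ is independent of $(\xi,V)$. By Lemma S.3, we can fix $c_0$, independently of $v$, so that

$$
|\Phi(V,Z)-Z-\lambda X|\le K\quad\text{on }\mathbb R^{d+1}. \tag{S.7}
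$$

**Step 2: the causal model.** Consider the Markov recursion

$$
V_{t+1}=\Phi(W_t)\mathbf 1+\varepsilon_{t+1},\qquad Z_{t+1}=-\lambda\Phi(W_t)+\zeta_{t+1}. \tag{S.8}
$$

By (S.7), it has the form (1) with $|g|\le K$ and

$$
A=\begin{pmatrix}\mathbf 1\\-\lambda\end{pmatrix}\begin{pmatrix}\lambda e_1^\top&1\end{pmatrix}.
$$

Here $\|A\|\le2$, $A^2=0$, $b=\mathbf 1$ and $\beta=\lambda$, so (C2) and (C3) hold. Let $\Pi$ be the transition kernel of (S.8) with the original noise, and $\tilde\Pi$ the kernel with truncated noise.

**Step 3: truncated noise gives i.i.d. observations.** Run $\tilde\Pi$ from $W_1\sim\tilde\mu$. Suppose that $W_t$ has law $\tilde\mu$ and is independent of $(V_1,\dots,V_{t-1})$. By (S.6), $\Phi(W_t)$ has density $f_z$ and is independent of $(V_1,\dots,V_t)$. By (S.8), $W_{t+1}$ then has law $\tilde\mu$ and is independent of $(V_1,\dots,V_t)$.

It follows that $\tilde\mu$ is invariant for $\tilde\Pi$, and that the $V_t$ are i.i.d. copies of $V$. This is also their law under $P_0$ with truncated noise.

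**Step 4: removing the truncation.** From any starting point, (S.7) and (S.8) give

$$
|\Phi(W_1)|\le|\zeta_1|+|\xi_1|+K.
$$

The right side is at most $K+2$ with probability bounded below. On that event, the conditional density of $W_2$ is bounded below on the unit cube. Thus $\Pi^2$ satisfies Doeblin's condition with a constant $\epsilon_0>0$ independent of $v$. Consequently, $\Pi^2$ contracts total variation by the factor $1-\epsilon_0$, and $\Pi$ has a unique invariant law $\mu$. Let $P_1\in\mathcal P$ be the corresponding stationary ergodic chain.

Put $p_v=P(|\xi_t|>v)\lesssim v^{-\alpha_x}$. At every state, $\Pi$ and $\tilde\Pi$ differ by at most $p_v$ in total variation. Hence

$$
d_{\rm TV}(\mu,\tilde\mu)=d_{\rm TV}(\mu\Pi^2,\tilde\mu\tilde\Pi^2)\le(1-\epsilon_0)\,d_{\rm TV}(\mu,\tilde\mu)+2p_v .
$$

Couple the original and truncated noises over $n$ steps in each of the two models, and use Step 3. The laws of $(V_1,\dots,V_n)$ under $P_0$ and $P_1$ then differ by at most

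$$
2p_v/\epsilon_0+2np_v\lesssim nv^{-\alpha_x}.
$$

Taking $v$ to be a large constant multiple of $n^{1/\alpha_x}$ makes this at most $\delta$ and gives $\beta=cn^{-\kappa/\alpha_x}$.

If $\kappa=0$, take $v=\infty$. Then $\Pi=\tilde\Pi$, and the observed laws coincide by Step 3. ∎

## S.4 Proof of Theorem 2

**Step 1: a change of hidden variable.** Put $\lambda=(\beta'-\beta)/b_2$ and

$$
S_t=Z_t-\lambda X_t,\qquad\hat Z_t=S_t+\lambda\xi_t .
$$

Let $Q$ be the linear map $(V,Z)\mapsto(V,Z-\lambda X)$, and let $A'=QAQ^{-1}$. The upper blocks of $A'$ are $M+\lambda be_1^\top$ and $b$, so its causal coefficient is $\beta'$. Applying $Q$ to (1) gives

$$
(V_{t+1},\hat Z_{t+1})=A'(V_t,S_t)+(\varepsilon_{t+1},\zeta_{t+1}). \tag{S.9}
$$

**Step 2: a bounded correction.** We have $Z_{t-1}=X_t-(MV_{t-1})_1-\xi_t$. Hence there is a $\mathcal V_t$-measurable $o_t$ such that

$$
S_t=o_t+\zeta_t-\rho\xi_t,\qquad\hat Z_t=o_t+\zeta_t-(\rho-\lambda)\xi_t .
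$$

Given $\mathcal V_{t-1}$, the density of $Z_{t-1}$ is a mixture of translates of $f_z$, because $\zeta_{t-1}$ is independent of $(\mathcal V_{t-1},Z_{t-2})$. Apply Lemma S.2 conditionally on $\mathcal V_{t-1}$, with $v=\infty$, to $V_t-MV_{t-1}$. It gives $\mathbb E[|\xi_t|^{a_z}\mid\mathcal V_t]\lesssim1$.

Let $T_t$ be the increasing map that takes the conditional law of $\hat Z_t$ given $\mathcal V_t$ to that of $S_t$. The variable $\zeta_t$ is independent of $(\xi_t,\mathcal V_t)$, so Lemma S.3 compares each of these laws with that of $o_t+\zeta_t$. Thus $\sup_z|T_t(z)-z|$ is bounded by a deterministic constant, which also depends on $\lambda$. By stationarity, we can write $T_t(z)=T(V_{\mathrm{past}(t)},z)$ for one measurable $T$. We take $T$ to be the identity in $z$ on any exceptional null set of pasts.

**Step 3: the equivalent model.** Consider the recursion

$$
(V'_{t+1},Z'_{t+1})=A'\big(V'_t,\,T(V'_{\mathrm{past}(t)},Z'_t)\big)+(\varepsilon'_{t+1},\zeta'_{t+1}),
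$$

with fresh noise having the original densities. It has the form (1), with matrix $A'$ and a bounded $g$.

Start it at time $s$ from $(V'_{\mathrm{past}(s)},Z'_s)\overset d=(V_{\mathrm{past}(s)},\hat Z_s)$. Applying $T$ to the last coordinate gives the law of $(V_{\mathrm{past}(s)},S_s)$. By (S.9), the starting identity then holds at time $s+1$, and hence at all later times.

The laws of $\big((V'_t)_{t\in\mathbb Z},(Z'_t)_{t\ge s}\big)$ are therefore consistent in $s$ and are shifts of one another. Kolmogorov's extension theorem gives a stationary solution whose observed part has the law of $(V_t)$. Its noise at time $t+1$ is independent of $(V'_{\mathrm{past}(t)},Z'_s,\dots,Z'_t)$ for every $s\le t$, and hence of the whole past. Finally, (C2) and (C3) hold with larger constants, because $A'$ is similar to $A$ and has the same $b$. ∎

## S.5 Proof of Theorem 3

**Step 1: the counts.** By (S.1), translating the argument of $q_\theta$ by a bounded vector changes its value by a bounded factor. So does multiplying the argument by a number in $[1,2]$, as one sees by rescaling $z$ and $u$ in (3). Each tube has volume comparable to $v$. Hence, uniformly over $\Theta$ and $\mathcal R$,

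$$
\int_{T(r)}q_\theta\asymp v\,q_\theta(vr).
$$

By (C2) and stationarity,

$$
|W_t|\le R\sum_{k\ge0}(1-1/R)^k\big(K+|(\varepsilon_{t-k},\zeta_{t-k})|\big).
$$

The noise norms are i.i.d. By (C1), they are stochastically dominated by one fixed law with a finite moment of some positive order. Apply the ergodic theorem to the series built from that law. It gives a constant $\tau$ such that, with probability tending to one uniformly over $\mathcal P$, at least half of the blocks are preceded by a state with $|W|\le\tau$.

Let $\Lambda(r)$ be the sum over blocks of the conditional probability that the block is counted in $N(r)$, given the full past before it. On the event just described, Lemma S.1 gives $\Lambda(r)\asymp nv\,q_\theta(vr)$ for the true $\theta$ and all $r\in\mathcal R$.

An indicator $I$ with mean $p$ satisfies $\mathbb Ee^{I}\le e^{2p}$ and $\mathbb Ee^{-I}\le e^{-p/2}$. Conditioning block by block shows that $e^{N(r)-2\Lambda(r)}$ and $e^{\Lambda(r)/2-N(r)}$ have expectation at most one. Thus, with probability at least $1-2e^{-x}$,

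$$
\Lambda(r)/2-x\le N(r)\le2\Lambda(r)+x .
$$

Since $\mathcal R$ has $O(n^{2d/\alpha_x})$ points, we may take $x=(1+2d/\alpha_x)\log n$ and use a union bound. With probability tending to one, the criterion (4) is then bounded at the true parameter, and hence at $\hat\theta$. The bound does not depend on $B$. We work on this event from now on.

**Step 2: comparing the two parameters.** Let $\theta=(M,b,\rho)$ and $\theta'=(M',b',\rho')$ be the true and estimated parameters, in either order. Note that $\log n/(nv)\le v^{-a_x}/B$. Step 1 therefore gives

$$
q_{\theta'}(vr)\le C_1\big\{q_\theta(vr)+v^{-a_x}/B\big\},
$$

with $C_1$ independent of $B$. By rounding to the grid, this holds for every $r$ with $|r|\le2R^2$ that has a coordinate equal to $1$.

Restrict (3) to $|u|\le1$, and to $|z|\le1$ or $|z-v|\le1$ respectively. For some constant $c_1>0$, this gives

$$
q_{\theta'}(ve_j,vM'e_j)\ge c_1v^{-a_j},\qquad q_{\theta'}\big(vb',v(M'b'+\rho'b')\big)\ge c_1v^{-a_z}.
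$$

Fix $B\ge\max\{1,2C_1/c_1\}$. Then

$$
q_\theta(ve_j,vM'e_j)\gtrsim v^{-a_j}\qquad\text{if }a_j\le a_x, \tag{S.10}
$$

$$
q_\theta\big(vb',v(M'b'+\rho'b')\big)\gtrsim v^{-a_z}\qquad\text{if }a_z\le a_x. \tag{S.11}
$$

We compare these with upper bounds, taking $n$, and hence $v$, large. Put $h(w)=\int\langle u\rangle^{-a_z}\varphi(w-bu)\,du$, so that

$$
q_\theta(w_1,w_2)=\int\langle z\rangle^{-a_z}\varphi(w_1-bz)\,h(w_2-Mw_1-\rho bz)\,dz .
$$

Let $\gamma$ be one third of the smallest of the $d+1$ tail indices. Since $\varphi(w)\le\langle w\rangle^{-\gamma}$, inequality (S.1) gives

$$
h\lesssim1,\qquad h(w-\rho bz)\lesssim\langle w\rangle^{-\gamma}\langle z\rangle^{\gamma}. \tag{S.12}
$$

**Step 3: shocks in one observed series.** Put $m_j=a_z+a_V-a_j$. By (C3) and (S.2),

$$
\langle z\rangle^{-a_z}\varphi(ve_j-bz)\lesssim v^{-a_j}\langle z\rangle^{-m_j}+v^{-m_j}\langle z-v/b_j\rangle^{-a_j}. \tag{S.13}
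$$

Together with (S.12), this yields

$$
q_\theta(ve_j,vM'e_j)\lesssim v^{-a_j}\langle v(M'-M)e_j\rangle^{-\gamma}+v^{-m_j}.
$$

Comparing with (S.10), we obtain

$$
|(M'-M)e_j|\lesssim1/v\qquad\text{if }a_j\le a_x\text{ and }a_j<m_j. \tag{S.14}
$$

If $a_x<a_z+a_*$, then (S.14) applies to $j=1$ and proves the theorem.

Assume from now on that $a_x\ge a_z+a_*$. Then $a_z<a_x$, and (S.14) applies to every $j\ge2$. Also, by (2), $a_x-m_1=(1-\kappa)a_z$.

**Step 4: shocks in the hidden series.** Put $r'=M'b'+\rho'b'$, and split the integral for $q_\theta(vb',vr')$ at $|z|=v/2$. On $|z|\le v/2$, the first coordinate gives $\varphi(vb'-bz)\lesssim v^{-a_x}$. On the rest, $\langle z\rangle^{-a_z}\lesssim v^{-a_z}$. Writing $z=v+s$ and using $b_1=b_1'=1$, we also have

$$
\varphi(vb'-bz)\lesssim\langle s\rangle^{-a_x+\gamma}\langle v(b'-b)\rangle^{-\gamma}.
$$

Since $a_x-2\gamma>1$, it follows from (S.12) that

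$$
q_\theta(vb',vr')\lesssim v^{-a_x}+v^{-a_z}\langle v(b'-b)\rangle^{-\gamma}\langle v(r'-Mb'-\rho b)\rangle^{-\gamma}.
$$

By (S.11), both $b'-b$ and $r'-Mb'-\rho b$ are $O(1/v)$. Using (S.14) for the columns $j\ge2$, we conclude that

$$
(M'-M)e_1=(\rho-\rho')b+O(1/v). \tag{S.15}
$$

**Step 5: separating the two explanations.** By (S.3),

$$
h(sb)\asymp\int\langle u\rangle^{-a_z}\langle s-u\rangle^{-a_V}du\lesssim\langle s\rangle^{-a_z}.
$$

A bounded translation of the argument changes $h$ by a bounded factor. Hence (S.15), (S.13) with $j=1$, and (S.3) give

$$
\begin{aligned}
q_\theta(ve_1,vM'e_1)&\lesssim\int\big\{v^{-a_x}\langle z\rangle^{-m_1}+v^{-m_1}\langle z-v\rangle^{-a_x}\big\}\,\langle v(\rho-\rho')-\rho z\rangle^{-a_z}\,dz\\
&\lesssim v^{-a_x}\langle v(\rho-\rho')\rangle^{-a_z}+v^{-m_1}\langle v\rho'\rangle^{-a_z}.
\end{aligned}
$$

Comparison with (S.10) for $j=1$ gives

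$$
1\lesssim\langle v(\rho-\rho')\rangle^{-a_z}+\big(v^{1-\kappa}/\langle v\rho'\rangle\big)^{a_z}.
$$

So $|\rho-\rho'|\lesssim1/v$ or $|\rho'|\lesssim v^{-\kappa}$. The same holds with $\theta$ and $\theta'$ exchanged. Therefore

$$
|\rho-\rho'|\lesssim1/v\qquad\text{or}\qquad|\rho|+|\rho'|\lesssim v^{-\kappa}.
$$

In either case, (S.15) gives $|(M'-M)e_1|\lesssim v^{-\kappa}\asymp\eta_n$, which is the first assertion. If the true parameter has $|\rho|\ge\rho_0$, the second alternative is impossible for large $n$ because $\kappa>0$. The error is then $O(1/v)$, which is the second assertion. ∎
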